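# Deciding Best-Effort in Robust Markov Decision Processes with Adaptive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a robust Markov decision process (RMDP) is *best-effort* if no other policy does at least as well in every environment and better in some. For RMDPs, only sufficient conditions for this property have been proposed. We give a necessary and sufficient condition for discounted RMDPs with compact convex $s$-rectangular uncertainty and *adaptive* environments, which choose transition probabilities anew after every history. It covers every randomized policy with finite, deterministically updated memory, and it compares that policy with all history-dependent policies. As a result, recognizing best-effort policies is P-complete for $(s,a)$-rectangular polytopes and in PSPACE for semialgebraic $s$-rectangular sets. Admissibility of such strategies in two-player discounted stochastic games is decidable as well. We also construct, from the robust value function, a stationary policy that is both optimal robust and best-effort. Finally, we show that recognition becomes undecidable if the policy updates its memory at random, and NP-hard if the environment is static, in both cases already for interval MDPs.

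## 1 Introduction

*Markov decision processes* (MDPs) describe an agent whose actions have random outcomes with known probabilities (Puterman 1994). *Robust MDPs* (RMDPs) only require these probabilities to lie in an uncertainty set, from which an environment selects them (Iyengar 2005; Nilim and El Ghaoui 2005; Wiesemann, Kuhn, and Rustem 2013). Policies are usually ranked by their worst-case return. This ranking ignores what a policy gives away in all other environments.

**Best-effort policies.** Abate et al. (2025) therefore brought *best-effort*, or undominated, policies to RMDPs. The notion comes from games on graphs, where it is useful because it has an exact local description. One attaches a few values to each history and checks that the policy respects them (Berwanger 2007; Brenguier et al. 2016; Aminof et al. 2023). Abate et al. point out that the description known for stochastic environments does not transfer to RMDPs, and they propose sufficient conditions instead. This leaves the basic question open: *which policies of an RMDP are best-effort, and can we recognize them?*

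**Static and adaptive environments.** A *static* environment fixes one transition function, as in Abate et al. An *adaptive* environment may change the probabilities during the run, as in the best-effort literature on games and in dynamic formulations of RMDPs. Under convex rectangular uncertainty the two have the same robust value, but they induce different dominance orders. We answer the question for adaptive environments. We also show that for static environments no polynomial-time test exists unless P = NP.

**The difficulty.** Two deterministic policies separate at their first disagreement, after which an adaptive environment can treat them independently. Randomized policies, which $s$-rectangular RMDPs require, may never separate. A competitor can shift a little probability at infinitely many histories, so that the losses cancel only in total. We treat such a shift as a *trade*, in which part of the given policy is sold and another policy is bought. We then determine exactly what trades can guarantee. The delicate constraint is that a competitor cannot remove more probability from a history than the given policy puts there.

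**Contributions.** We consider discounted RMDPs with compact convex $s$-rectangular uncertainty and adaptive environments.

- We characterize the best-effort policies among all randomized policies with finite, deterministically updated memory. Competitors are unrestricted (Theorem 1).
- We show that recognition is P-complete for $(s,a)$-rectangular polytopes and in PSPACE for semialgebraic $s$-rectangular sets (Theorem 2). This gives, to our knowledge, the first decision procedure for admissibility of such strategies in discounted stochastic games (Corollary 2).
- We obtain an optimal robust best-effort policy from the robust value function by one linear optimization per state and one non-robust MDP (Theorem 3).
- We prove that recognition is undecidable with randomized memory updates and NP-hard with static environments. Even in interval MDPs, where testing a policy against *all* competitors takes polynomial time, comparing it with *one* given competitor is #P-hard (Theorem 4).

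Earlier work is discussed in Sect. 7.

## 2 Preliminaries

We write $\Delta_X$ for the probability distributions on a finite set $X$.

### 2.1 Robust Markov Decision Processes

**Definition 1 (RMDP).** An RMDP $(S,s_I,A,\mathcal P,R,\gamma)$ has finite sets $S$ of states and $A$ of actions, an initial distribution $s_I\in\Delta_S$, a set $\mathcal P$ of transition functions, rewards $R\colon S\times A\to\mathbb R$, and a discount factor $\gamma\in(0,1)$.

**Assumption 1.** The set $\mathcal P=\prod_s\mathcal P_s$ is *$s$-rectangular*, and each $\mathcal P_s\subseteq(\Delta_S)^A$ is nonempty, compact, and convex.

The set is *$(s,a)$-rectangular* if each $\mathcal P_s$ is itself a product over actions. An *interval MDP* is the case where each factor is given by bounds on individual probabilities. All results hold verbatim if $A$ depends on the state, as it does in our examples.

For $p\in\mathcal P_s$, let $p(a,s')$ be the probability that action $a$ leads to $s'$. The pair $(a,s')$ is an *edge* of $s$ if this probability is positive for some $p\in\mathcal P_s$. We fix $P^\circ\in\mathcal P$ with each $P^\circ_s$ in the relative interior of $\mathcal P_s$. A nonnegative affine function on $\mathcal P_s$ that vanishes at $P^\circ_s$ vanishes identically. In particular, $P^\circ$ gives every edge positive probability.

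### 2.2 Policies and Environments

A *history* $h=s_0a_0\cdots s_n$ is a path along edges, and $|h|=n$ is its length. A *policy* $\sigma$ maps histories to $\Delta_A$. It is *stationary* if it depends only on the last state. It is *finite-memory* if it depends only on the last state and on the state of a deterministic finite automaton that reads the history.

An *adaptive environment* $\tau$ maps each history ending in $s$ to an element of $\mathcal P_s$. Each $P\in\mathcal P$ defines a *static* environment. Unless stated otherwise, environments are adaptive. We put

$$V^\sigma_\tau(s)=\mathbb E^{\sigma,\tau}_s\sum_{n\ge0}\gamma^nR(s_n,a_n),\qquad \rho^\sigma_\tau=\sum_s s_I(s)V^\sigma_\tau(s).$$

These values are bounded in absolute value by $B=\max|R|/(1-\gamma)$. Policies and environments form compact metrizable product spaces, on which the values are continuous.

### 2.3 Robust Values

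For a vector $V$, let $Q^V_p(s,a)=R(s,a)+\gamma\sum_{s'}p(a,s')V(s')$. The *robust value* $V^\star$ is the unique solution of

$$V^\star(s)=\max_{x\in\Delta_A}\min_{p\in\mathcal P_s}\sum_a x_aQ_p^{V^\star}(s,a).$$

Define the *slack* $L_s(x,p)=\sum_ax_aQ^{V^\star}_p(s,a)-V^\star(s)$, and let $X_s$ be the set of $x\in\Delta_A$ whose slack is nonnegative for all $p\in\mathcal P_s$. By the minimax theorem, some $P^\star\in\mathcal P$ satisfies $L_s(x,P^\star_s)\le0$ for all $s$ and $x$. Telescoping gives

$$V^\sigma_\tau(s)-V^\star(s)=\mathbb E^{\sigma,\tau}_s\sum_{n\ge0}\gamma^nL_{s_n}\big(\sigma(h_n),\tau(h_n)\big).\tag{1}$$

Thus a policy that always plays in the sets $X_s$ guarantees $V^\star$, and no policy exceeds $V^\star$ against $P^\star$. A policy is *optimal robust* if $\rho^\sigma_\tau\ge\sum_ss_I(s)V^\star(s)$ for all $\tau$.

The set $H$ of *hopeful* states is the least set that contains $s$ whenever some $x\in X_s$ satisfies one of the following:

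- $L_s(x,P^\circ_s)>0$;
- $x_a>0$ for an edge $(a,s')$ with $s'\in H$.

**Lemma 1.** *Some policy guarantees $V^\star(s)$ from $s$ and exceeds it in some environment if and only if $s\in H$.*

## 3 Best-Effort Policies in Adaptive Environments

### 3.1 Dominance and Best-Effort

**Definition 2 (Dominance).** A policy $\sigma$ *dominates* $\pi$ if $\rho^\sigma_\tau\ge\rho^\pi_\tau$ for every environment $\tau$. It *strictly dominates* $\pi$ if, in addition, one of these inequalities is strict.

**Definition 3 (Best-effort).** A policy is *best-effort* if no policy strictly dominates it. It is *ORBE* if it is also optimal robust.

Restricting to static environments and stationary policies gives the definitions of Abate et al. (2025).

### 3.2 The Support Does Not Determine Best-Effort

In a finite two-player game, a strategy is undominated exactly when it is a best response to a fully mixed strategy of the opponent (Pearce 1984). Only its support matters. Both facts fail in RMDPs.

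**Example 1.** Let $\oplus$ and $\ominus$ be absorbing states of values $1$ and $-1$. The states $s_0$ (initial) and $s_1$ have zero rewards and the following transitions, where $y_0\in[0,1]$ and $y\in[-1,1]$ are uncertain.

| State, action | to $s_1$ | to $\oplus$ | to $\ominus$ |
|---|---|---|---|
| $s_0$, go | $1$ | $0$ | $0$ |
| $s_0$, out | $0$ | $(1+y_0)/2$ | $(1-y_0)/2$ |
| $s_1$, $b$ | $1/2$ | $(1+y)/4$ | $(1-y)/4$ |
| $s_1$, $c$ | $0$ | $(1-y)/2$ | $(1+y)/2$ |

Let $\pi_\beta$ choose "go" and then play $b$ with probability $\beta\in(0,1)$. We will see that **$\pi_\beta$ is best-effort if and only if $\beta<2/3$**.

The policy $\pi_{2/3}$ earns exactly $0$ in every environment, so "out" strictly dominates it. For $\beta\ge2/3$, the weights $\beta^n(1-\beta)$ are at least a fixed positive multiple of $(2/3)^n/3$. Hence $\pi_\beta$ contains a positive share of $\pi_{2/3}$, and this share can be replaced by "out". For $\beta<2/3$ there is no such share.

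If $\pi_\beta$ is optimal against some $\tau$, then both actions are optimal at every visit to $s_1$. So $\pi_{2/3}$ is optimal too, which forces $y_0=0$. The best-effort policies $\pi_\beta$ are therefore best responses only to environments on the boundary of the uncertainty set.

### 3.3 Problem Statement

**Problem 1.** Given an RMDP and a finite-memory policy $\pi$, decide whether $\pi$ is best-effort.

Taking the product of the RMDP with the memory automaton preserves histories, returns, and both kinds of rectangularity. We may thus assume that $\pi$ is stationary. Let $A_s$ be the support of $\pi(s)$. Let $S^\pi$ be the set of states reachable from the support of $s_I$ along edges $(a,s')$ with $a\in A_s$. The proofs of all numbered results are in Appendix A.

## 4 Representation of Policy Changes

After a history, a competitor and $\pi$ have in general placed different weights on that history. We therefore compare policies with unequal weights from the start.

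**Definition 4 (Trade).** A *trade* at $s$ is a triple $(\lambda,\sigma,\mu)$ with $\lambda,\mu\ge0$ and a policy $\sigma$. Its *payoff* is

$$g(\tau)=\lambda V^\sigma_\tau(s)-\mu V^\pi_\tau(s).$$

Its *mass* is $\lambda-\mu$, its *credit* is $\mu$, and its *guarantee* is $\min_\tau g(\tau)$.

Let $K_s(\mu)\subseteq\mathbb R^2$ consist of the pairs $(t,r)$ for which some trade at $s$ has credit $\mu$, mass $t$, and guarantee at least $r$. Let $K_s=\bigcup_\mu K_s(\mu)$. Let $K_s^+\subseteq K_s$ consist of the pairs for which such a trade can also have $g(\tau)>r$ for some $\tau$.

**Lemma 2.** *The policy $\pi$ is best-effort if and only if $(0,0)\notin K_s^+$ for all $s\in S^\pi$.*

The first step of a trade is described by finitely many numbers.

**Definition 5 (Move).** A *move* at $s$ consists of a mass $\delta_a\in\mathbb R$ for each action and a promise $w(a,s')\in\mathbb R$ for each edge. Its *gain* at $p\in\mathcal P_s$ is

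$$\Gamma(p)=\sum_a\delta_aR(s,a)+\gamma\sum_{(a,s')}p(a,s')\,w(a,s').$$

The move *realizes* $(t,r)$ if $\sum_a\delta_a=t$ and $\Gamma(p)\ge r$ for all $p\in\mathcal P_s$. Its *continuation* along $(a,s')$ is the point $(\delta_a,w(a,s'))$.

**Lemma 3.** *For every state $s$:*

1. *The credit of a trade can be raised without changing its mass or payoff. Hence $K_s(\mu)$ grows with $\mu$. Also, $K_s(c\mu)=cK_s(\mu)$ for $c>0$.*
2. *$K_s(0)=\{(t,r):t\ge0,\ r\le tV^\star(s)\}$.*
3. *The set $\{(\mu,t,r):(t,r)\in K_s(\mu)\}$ is closed.*
4. *A point lies in $K_s(\mu)$ if and only if it is realized by a move whose continuation along each edge $(a,s')$ lies in $K_{s'}(\mu\,\pi(s,a))$.*

## 5 Characterizing Best-Effort Policies

We determine the interior of each cone $K_s$, then its boundary, and then the boundary points that belong to $K_s^+$. The first and second steps differ in kind: the first depends only on the supports $A_s$, while the second depends on the probabilities in $\pi$.

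### 5.1 Prices

Let $I=([\ell_s,u_s])_{s\in S^\pi}$ be a family of nonempty compact intervals. Define $(\mathcal JI)_s$ as the set of $v\in\mathbb R$ for which some $p\in\mathcal P_s$ satisfies

$$Q^\ell_p(s,a)\le v\le Q^u_p(s,a)\quad(a\in A_s),\qquad Q^{V^\star}_p(s,a)\le v\quad(a\notin A_s).\tag{2}$$

In words, continuation values from $I$ can make every action used by $\pi$ worth $v$, while no other action is worth more.

Each $(\mathcal JI)_s$ is a compact interval, possibly empty, and $\mathcal J$ is monotone for inclusion. Put $I^0_s=[V^\star(s),B]$ and $I^{n+1}=\mathcal JI^n$. Since $\max_aQ^{V^\star}_p(s,a)\ge V^\star(s)$ for every $p$, we have $I^1\subseteq I^0$. The sequence therefore decreases.

**Definition 6 (Prices).** If some $I^n_s$ is empty, then $\pi$ *has no prices*. Otherwise its *prices* are the endpoints of $[\ell_s,u_s]=\bigcap_nI^n_s$.

By compactness of $\mathcal P_s$, the limit satisfies $I\subseteq\mathcal JI$. By monotonicity, it is the greatest family of nonempty compact subintervals of $I^0$ with this property, and prices exist exactly when there is such a family. Let

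$$O_s=\{(t,r):r<\min(t\ell_s,tu_s)\}.$$

**Lemma 4.** *If $\pi$ has no prices, then $(0,1)\in K_s$ for some $s\in S^\pi$. Otherwise, $O_s\subseteq K_s\subseteq\overline{O_s}$ for all $s\in S^\pi$.*

### 5.2 Firm Quotes

Suppose that prices exist. A *quote* is a pair $q=(s,\varepsilon)$ with $s\in S^\pi$ and $\varepsilon\in\{+,0,-\}$. It is *signed* if $\varepsilon\neq0$. The boundary of $O_s$ consists of the nonnegative multiples of

$$z_{s,+}=(1,\ell_s),\qquad z_{s,0}=(0,0),\qquad z_{s,-}=(-1,-u_s).$$

Trades come arbitrarily close to these points, but the credit they need may grow without bound. To detect this, we assign to each signed quote an amount $m_q\ge0$ that is meant to be achievable with one unit of credit. Put

$$C_s(m)=O_s\ \cup\ K_s(0)\ \cup\ \{cz_q:\ q=(s,\pm),\ 0\le c\le m_q\}.$$

**Definition 7 (Firm quote).** The vector $m$ is *self-financing* if, for each signed quote $q=(s,\varepsilon)$, the point $m_qz_q$ is realized by a move at $s$ whose continuation along each edge $(a,s')$ lies

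- in $\pi(s,a)\,C_{s'}(m)$ if $a\in A_s$, and
- in $K_{s'}(0)$ if $a\notin A_s$.

A quote $q=(s,\varepsilon)$ is *firm* if $z_q\in K_s(0)$, or if $q$ is signed and $m_q>0$ for some self-financing $m$.

By Lemma 3(2), this definition involves only finitely many real unknowns. Note that it limits the amounts on the two boundary rays and places no limit inside $O_s$.

**Lemma 5.** *For $s\in S^\pi$, we have $K_s=O_s\cup\{cz_q: c\ge0,\ q\text{ a firm quote at }s\}$.*

### 5.3 The Characterization

A move at $s\in S^\pi$ is *available* if its continuations lie in $K_{s'}$ for $a\in A_s$ and in $K_{s'}(0)$ for $a\notin A_s$. Lemmas 3(2) and 5 describe these sets explicitly.

**Definition 8 (Profitable quote).** The set $Z$ of *profitable* quotes is the least set that contains $q$ whenever an available move realizes $z_q=(t,r)$ and satisfies one of the following:

- **(a)** $\Gamma(P^\circ_s)>r$, where $s$ is the state of $q$;
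- **(b)** some edge $(a,s')$ has $a\notin A_s$, $\delta_a>0$, and $s'\in H$;
- **(c)** some edge $(a,s')$ has $a\in A_s$ and $(s',\operatorname{sign}\delta_a)\in Z$.

**Lemma 6.** *A quote $q=(s,\varepsilon)$ is profitable if and only if $z_q\in K^+_s$.*

**Theorem 1 (Characterization).** *Under Assumption 1, a stationary policy $\pi$ is best-effort against adaptive environments if and only if it has prices and no quote $(s,0)$ with $s\in S^\pi$ is profitable. For a finite-memory policy, the same holds in the product with its memory.*

*Proof.* If there are no prices, Lemma 4 gives $(0,0)\in K_s^+$ for some $s\in S^\pi$. Otherwise, Lemma 6 shows that $(0,0)\in K_s^+$ exactly when $(s,0)\in Z$. Now apply Lemma 2. ∎

**Example 2.** We return to Example 1. The prices at $\oplus$ and $\ominus$ equal their values. At $s_1$, Eq. (2) gives $v=-\gamma y$ and $\gamma\ell_{s_1}\le3v\le\gamma u_{s_1}$. So both prices at $s_1$, and then at $s_0$, equal the robust value $0$. An available move at $s_1$ has $w(b,s_1)\le0$ and

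$$\Gamma\le\gamma\big[(\delta_b/2-\delta_c)\,y+w(b,s_1)/2\big].$$

To realize $(t,0)$, it needs $\delta_b=2t/3$ and $w(b,s_1)=0$. Self-financing for $q=(s_1,-)$ thus requires $2m_q/3\le\beta m_q$. The amounts at the absorbing states are unrestricted, so $q$ is firm exactly when $\beta\ge2/3$.

If $q$ is firm, the move with $\delta_{\rm go}=-1$ and $\delta_{\rm out}=1$ makes $(s_0,0)$ profitable by (a). If it is not, then $\delta_{\rm go}<0$ forces $w({\rm go},s_1)<0$ and a negative gain at $y_0=0$. In that case every available move realizing $(0,0)$, at any state, has $\delta=0$ and $w\le0$. So no quote $(s,0)$ can be the first to enter $Z$, and $\pi_\beta$ is best-effort.

For deterministic policies and $(s,a)$-rectangular sets, the test collapses to the condition that Brenguier et al. (2016, Theorem 11) found for games without chance.

**Corollary 1.** *Let $\mathcal P$ be $(s,a)$-rectangular. A deterministic stationary policy $\pi$ is best-effort if and only if every $s\in S^\pi$ satisfies one of the following:*

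- *$V^\pi_\tau(s)>V^\star(s)$ for some $\tau$;*
- *$V^\pi_\tau(s)=V^\star(s)$ for all $\tau$, and $s\notin H$.*

### 5.4 Algorithm

> **Algorithm 1: Recognition of best-effort policies**
>
> 1. Form the product with the memory of $\pi$. Determine $V^\star$, $H$, and $S^\pi$.
> 2. Determine the prices. If there are none, return "not best-effort".
> 3. Determine the firm quotes (Definition 7).
> 4. Starting from $Z=\emptyset$, apply Definition 8 until $Z$ is stable.
> 5. Return "best-effort" if and only if $Z$ contains no quote $(s,0)$.

**Complexity.** We take all numerical input to be rational and encoded in binary. Step 2 does not run the infinite iteration of Definition 6. It uses the description of the prices as a greatest fixed point, which in the $(s,a)$-rectangular case reduces to solving a second RMDP.

**Theorem 2 (Complexity).** *Under Assumption 1, the following hold for Problem 1.*

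1. *For $(s,a)$-rectangular polytopes given by linear inequalities, it is solved by computing the robust values of two RMDPs and solving polynomially many linear programs. It is P-complete.*
2. *For $s$-rectangular sets given by Boolean combinations of polynomial inequalities, with degrees in unary, it is in PSPACE. It is PosSLP-hard already for polytopes.*

Here PosSLP is the problem of deciding whether an integer arithmetic circuit has positive output. Both lower bounds, and membership in P, use the results of Suilen and Pérez (2026) on robust values, which we state in Appendix A.5.

In a two-player game, a strategy is *admissible* if it is best-effort against all strategies of the opponent.

**Corollary 2.** *In finite two-player discounted stochastic games with rational data and observed states and actions, admissibility of a finite-memory randomized strategy is decidable in PSPACE. For turn-based games, it is decidable in polynomial time.*

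### 5.5 Finding an ORBE Policy

Producing one ORBE policy requires neither prices nor quotes. We first maximize the slack at $P^\circ$ in each state, and only then the return at $P^\circ$.

**Theorem 3 (Synthesis).** *Under Assumption 1, let $Y_s=\arg\max_{x\in X_s}L_s(x,P^\circ_s)$. Let $\pi$ be a stationary policy that is optimal from every state in the MDP with transition function $P^\circ$, when the action distribution at $s$ is restricted to $Y_s$. Then $\pi$ is ORBE against adaptive environments, for every initial distribution.*

Such a policy exists because the sets $Y_s$ are compact (Puterman 1994). For $(s,a)$-rectangular polytopes, each $Y_s$ is the simplex on a subset of the actions. A deterministic ORBE policy is then obtained from $V^\star$ in polynomial time.

## 6 Limits of the Characterization

We next vary Problem 1 in three natural ways. A *randomized controller* is like a finite-memory policy, except that it updates its memory by private random choices. Conditioning on the history turns it into a policy in the sense of Sect. 2.2.

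**Theorem 4 (Lower bounds).** *The following hold for interval MDPs with $\gamma=1/2$.*

1. *It is undecidable whether a given randomized controller is best-effort against adaptive environments.*
2. *It is NP-hard to decide whether a given deterministic stationary policy is best-effort against static environments. This holds even if the model is acyclic apart from absorbing states, only one state offers a choice, and all policies are optimal robust.*
3. *Deciding whether one given stationary policy dominates another against adaptive environments is #P-hard under polynomial-time Turing reductions.*

The first part comes from the same question as Example 1, namely whether a policy contains a positive share of another one. The second part applies to the exact definition of ORBE policies used by Abate et al. (2025).

## 7 Related Work

Abate et al. (2025) introduced ORBE policies and proposed sufficient conditions for static environments. Their last condition (their Theorem 3) compares values and state-wise derivatives at two transition functions, and as stated it is not sufficient. To see this, let a single decision state, with certain transitions, offer the returns $y_1$ and $y_1y_2$. Here $y_1,y_2\in[0,1]$ are the probabilities of passing two later states. Both actions have the same value at $(0,0)$ and at $(1,1)$, and no state-wise derivative along this segment depends on the policy. So the second action meets the condition although it is strictly dominated. We do not use their results.

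Admissibility in games on graphs was developed by Berwanger (2007) and Faella (2009). Closest to Theorem 1 is the work of Brenguier et al. (2016), who treat quantitative payoffs for deterministic strategies in turn-based games without chance. Basset et al. (2017) allow concurrency and randomization, but compare strategies by sure or almost-sure winning. Aminof et al. (2023) characterize best-effort strategies when only the supports of the transition distributions are known. None of these covers expected returns under quantitative constraints on the probabilities.

Suilen and Pérez (2026) determine the complexity of robust values. For static environments, Engelen et al. (2026) prove that comparing two policies is coNP-hard, and Song and Marrero (2026) reduce maximum cut to a related verification problem. Theorem 4(2) is a reduction of the same kind.

Several of our tools have older origins. The operator $\mathcal J$ adapts the self-generating sets of Abreu, Pearce, and Stacchetti (1990). Prices and credit echo arbitrage theory with bid–ask spreads (Jouini and Kallal 1995) and the need to exclude doubling strategies (Harrison and Kreps 1979). Lemma 7 below is a simple form of facial reduction. Breaking ties at a relative interior point is due to Iancu and Trichakis (2014) in robust linear optimization. The existence claim in Theorem 3 is related to the stationary perfect equilibria of Thuijsman, Tijs, and Vrieze (1991).

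## 8 Conclusion

We characterized the finite-memory best-effort policies of discounted RMDPs with compact convex $s$-rectangular uncertainty and adaptive environments. The characterization replaces a comparison with all history-dependent policies by finitely many one-step conditions. For $(s,a)$-rectangular polytopes, these can be checked in polynomial time.

The exact complexity of the $s$-rectangular case remains open, since $\mathcal J$ need not be a contraction. Undiscounted objectives are also open, as our proofs use both continuity of the return and $\gamma<1$.

## References

- Abate, A.; Badings, T.; De Giacomo, G.; and Fabiano, F. 2025. Best-effort policies for robust Markov decision processes. arXiv:2508.07790.
- Abreu, D.; Pearce, D.; and Stacchetti, E. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.
- Aminof, B.; De Giacomo, G.; Rubin, S.; and Zuleger, F. 2023. Stochastic best-effort strategies for Borel goals. *LICS*.
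- Basset, N.; Geeraerts, G.; Raskin, J.-F.; and Sankur, O. 2017. Admissibility in concurrent games. arXiv:1702.06439.
- Berwanger, D. 2007. Admissibility in infinite games. *STACS*.
- Bhattacharyya, A.; Gayen, S.; Meel, K. S.; Myrisiotis, D.; Pavan, A.; and Vinodchandran, N. V. 2023. On approximating total variation distance. *IJCAI*.
- Brenguier, R.; Pérez, G. A.; Raskin, J.-F.; and Sankur, O. 2016. Admissibility in quantitative graph games. arXiv:1611.08677.
- Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.
- Faella, M. 2009. Admissible strategies in infinite games over graphs. *MFCS*.
- Gimbert, H.; and Oualhadj, Y. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. *ICALP*.
- Harrison, J. M.; and Kreps, D. M. 1979. Martingales and arbitrage in multiperiod securities markets. *J. Econ. Theory* 20.
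- Iancu, D. A.; and Trichakis, N. 2014. Pareto efficiency in robust optimization. *Management Science* 60.
- Iyengar, G. N. 2005. Robust dynamic programming. *Math. Oper. Res.* 30.
- Jouini, E.; and Kallal, H. 1995. Martingales and arbitrage in securities markets with transaction costs. *J. Econ. Theory* 66.
- Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53.
- Pearce, D. G. 1984. Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52.
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symb. Comput.* 13.
- Song, Z. H.; and Marrero, W. 2026. Flexible near optimal policies under model uncertainty. arXiv:2611.38300.
- Suilen, M.; and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.
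- Thuijsman, F.; Tijs, S. H.; and Vrieze, O. J. 1991. Perfect equilibria in stochastic games. *J. Optim. Theory Appl.* 69.
- Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Math. Oper. Res.* 38.

## A Proofs

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Consider the stationary policy that plays, at each $s\in H$, the distribution by which $s$ entered $H$, and an arbitrary element of $X_s$ elsewhere. All its slacks are nonnegative. From a state of $H$ and against $P^\circ$, it reaches a positive slack with positive probability. Eq. (1) gives one direction.

Now let $s\notin H$, and let $\sigma$ guarantee $V^\star(s)$. Put $x=\sigma(s)$. Let $w(a,s')\le V^\star(s')$ be the value that $\sigma$ guarantees after the edge $(a,s')$. The environment can minimize separately after each edge, so for every $p$,

$$V^\star(s)\le\sum_ax_a\Big(R(s,a)+\gamma\sum_{s'}p(a,s')w(a,s')\Big)\le V^\star(s)+L_s(x,p).$$

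Hence $x\in X_s$. Since $s\notin H$, the slack vanishes at $P_s^\circ$, and therefore everywhere. Taking $p=P^\circ_s$ shows that $w(a,s')=V^\star(s')$ on every edge with $x_a>0$. These states $s'$ also lie outside $H$. By induction, all slacks in Eq. (1) vanish, so $\sigma$ earns exactly $V^\star(s)$ in every environment. ∎

**Proof of Lemma 2.** Suppose $(0,0)\in K_s^+$ with $s\in S^\pi$. The witnessing trade has $\lambda=\mu>0$, so its policy $\sigma$ strictly dominates $\pi$ from $s$. Choose a history $h$ that ends in $s$ and has positive probability under $s_I$, $\pi$, and $P^\circ$. Follow $\pi$, but switch to $\sigma$ if $h$ occurs.

This changes the return by $\gamma^{|h|}\Pr(h)$ times the advantage of $\sigma$ over $\pi$ after $h$, which is never negative. It is positive if the environment plays $P^\circ$ before $h$ and a witness of strictness from $h$ on.

Conversely, let $\sigma$ strictly dominate $\pi$, and let $g_s$ be the payoff of $(1,\sigma,1)$ at $s$. The functions $g_s$ depend on disjoint parts of $\tau$, so $\sum_ss_I(s)\min g_s\ge0$. Within the support of $s_I$, either some minimum is positive, or all minima are zero and some $g_s$ is not identically zero. In both cases $(0,0)\in K_s^+$ for some $s\in S^\pi$. ∎

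**Proof of Lemma 3.** For (1), scaling is immediate. To raise the credit by $\eta>0$, toss an initial coin that selects $\sigma$ or $\pi$ with odds $\lambda:\eta$. Conditioning the coin on the history gives a policy $\sigma'$ with the same law in every environment (Kuhn's theorem). The trade $(\lambda+\eta,\sigma',\mu+\eta)$ has the original mass and payoff.

Part (2) follows from Eq. (1). Part (3) follows by passing to a convergent subsequence of policies, since $\lambda=t+\mu$ and values are continuous.

For (4), take a trade $(\lambda,\sigma,\mu)$ at $s$. Put $\lambda_a=\lambda\sigma(s,a)$, $\mu_a=\mu\pi(s,a)$, and $\delta_a=\lambda_a-\mu_a$. After the edge $(a,s')$, the remainder of $\sigma$ defines a *subtrade* at $s'$ with weights $\lambda_a,\mu_a$ and payoff $g_{a,s'}$. With $p=\tau(s)$,

$$g(\tau)=\sum_a\delta_aR(s,a)+\gamma\sum_{(a,s')}p(a,s')\,g_{a,s'}(\tau_{a,s'}),\tag{3}$$

where $\tau_{a,s'}$ is the remainder of $\tau$. The choices of $p$ and of all $\tau_{a,s'}$ are independent. So if we put $w(a,s')=\min g_{a,s'}$, then $\min g=\min_p\Gamma(p)$. We call $(\delta,w)$ the *first move* of the trade. This proves one direction.

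Conversely, suppose that each edge $(a,s')$ is given a trade at $s'$ of mass $\delta_a$ and credit $\mu\pi(s,a)$. Then $\lambda_a=\delta_a+\mu\pi(s,a)\ge0$. Put $\lambda=\sum_a\lambda_a$. Let $\sigma$ play $a$ with probability $\lambda_a/\lambda$ (arbitrarily if $\lambda=0$) and continue with the policy of the given trade. This *assembles* a trade of credit $\mu$ and mass $\sum_a\delta_a$ that satisfies Eq. (3). ∎

### A.2 Proof of Lemma 4

**Inner inclusion.** We prove the following by induction on $n$, for as long as $I^n$ is defined:

$$\text{if } r<tv \text{ for all } v\in I^n_s,\text{ then }(t,r)\in K_s.\tag{4}$$

For $n=0$ and $t\ge0$, use Lemma 3(2). For $n=0$ and $t<0$, the trade with $\lambda=0$ and $\mu=-t$ guarantees $tB$.

For the step, write $I^n=[\ell^n,u^n]$, with all intervals nonempty, and suppose that $r<tv$ for all $v\in I_s^{n+1}$. Let $E\subseteq\mathbb R^A$ be the set of vectors $y$ for which some $p\in\mathcal P_s$ satisfies

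$$Q_p^{\ell^n}(s,a)\le y_a\le Q_p^{u^n}(s,a)\quad(a\in A_s),\qquad y_a=Q_p^{V^\star}(s,a)\quad(a\notin A_s).$$

This set is nonempty, compact, and convex. Let

$$D=\Big\{\delta\in\mathbb R^A:\sum_a\delta_a=t,\ \delta_a\ge0\text{ for }a\notin A_s\Big\}.$$

Fix $y\in E$. If $y$ equals a constant $v$ on $A_s$ and is at most $v$ elsewhere, then $v\in I_s^{n+1}$ and $\sup_{\delta\in D}\langle\delta,y\rangle=tv>r$. Otherwise the supremum is infinite, because mass can be shifted without limit from some action of $A_s$ to a better action.

So each $y\in E$ has a $\delta\in D$ with $\langle\delta,y\rangle>r$. By compactness, finitely many $\delta$ suffice. The minimax theorem, applied to their convex hull, gives a single $\delta\in D$ with $\min_{y\in E}\langle\delta,y\rangle>r$.

Put $w(a,s')=\min(\delta_a\ell^n_{s'},\delta_au^n_{s'})$ for $a\in A_s$, and $w(a,s')=\delta_aV^\star(s')$ otherwise. Then $\min_p\Gamma(p)=\min_{y\in E}\langle\delta,y\rangle>r$. Lower the promises for $a\in A_s$ slightly, so that the move still realizes $(t,r)$.

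By induction, the continuations for $a\in A_s$ now lie in $K_{s'}$. There are finitely many, so they lie in $K_{s'}(\mu\pi(s,a))$ for one large $\mu$. The other continuations lie in $K_{s'}(0)$. Lemma 3(4) gives $(t,r)\in K_s$, which proves (4).

If some $I^n_s$ is empty, then (4) yields $(0,1)\in K_s$. Otherwise, letting $n\to\infty$ yields $O_s\subseteq K_s$.

**Outer inclusion.** Fix $v_0\in[\ell_s,u_s]$. We build an environment $\tau$ while labeling histories with numbers, starting with the label $v_0$ at $s$.

Consider a history that has used only actions in the support of $\pi$, ends in $\bar s$, and has a label $v\in[\ell_{\bar s},u_{\bar s}]$. Since $I\subseteq\mathcal JI$, some $p$ satisfies Eq. (2) at $\bar s$. Let $\tau$ play this $p$. For each $a\in A_{\bar s}$, choose $c\in[0,1]$ with $Q_p^{(1-c)\ell+cu}(\bar s,a)=v$. Label the extension by $(a,s')$ with $(1-c)\ell_{s'}+cu_{s'}$. After any other action, play $P^\star$ and use the labels $V^\star$ forever.

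At every history and for every action, the reward plus the discounted expected next label is at most the current label. Equality holds along $\pi$. The labels are bounded, so telescoping gives $V^\sigma_\tau(s)\le v_0=V^\pi_\tau(s)$ for all $\sigma$. Hence a trade of mass $t$ has $g(\tau)\le tv_0$. Taking $v_0=\ell_s$ and $v_0=u_s$ proves $K_s\subseteq\overline{O_s}$. ∎

### A.3 Proof of Lemma 5

By Lemma 4 and scaling, it suffices to show that a signed quote $q=(s,\varepsilon)$ is firm if and only if $z_q\in K_s$.

**Firm quotes are attained.** Let $m$ be self-financing, and fix a witnessing move for each signed quote. These moves have finitely many continuations. Choose $\mu\ge\max_qm_q$ so large that each continuation in $O_{s'}\cup K_{s'}(0)$ lies in $K_{s'}(\mu\pi(s,a))$. This is possible by Lemma 4, because continuations with $\pi(s,a)=0$ lie in $K_{s'}(0)$ by definition. Every remaining continuation has the form

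$$\pi(s,a)\,c\,m_{q'}z_{q'},\qquad a\in A_s,\ 0<c\le1,\tag{5}$$

for a signed quote $q'$ at $s'$.

Call $e\ge0$ *valid* if $m_qz_q-(0,e)\in K_s(\mu)$ for all signed quotes $q=(s,\varepsilon)$. Some $e$ is valid, because trades of credit $\mu$ and mass $\pm m_q$ exist and have bounded payoffs.

Let $e$ be valid. Lower the promise of each continuation (5) by $\pi(s,a)ce$. The resulting point lies in $K_{s'}(c\mu\pi(s,a))\subseteq K_{s'}(\mu\pi(s,a))$. The gain of each move falls by at most $\gamma\sum_a\pi(s,a)e=\gamma e$. By Lemma 3(4), $\gamma e$ is valid.

So $\gamma^ne$ is valid for every $n$, with the same credit $\mu$. By Lemma 3(3), $0$ is valid. Thus $z_q\in K_s$ whenever $m_q>0$.

**Attained quotes are firm.** Let $\mu_q$ be the least $\mu$ with $z_q\in K_s(\mu)$, or $\infty$ if there is none. The minimum exists by Lemma 3(3). Put $m_q=1/\mu_q$ if $0<\mu_q<\infty$, and $m_q=0$ otherwise. Then $m_qz_q\in K_s(1)$.

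We claim that $K_s(1)\subseteq C_s(m)$. By Lemma 4, a point of $K_s(1)$ outside $O_s\cup K_s(0)$ equals $cz_q$ for a signed quote $q$, with $c>0$ and $\mu_q>0$. Then $z_q\in K_s(1/c)$, so $c\le1/\mu_q=m_q$. This proves the claim.

By Lemma 3(4), $m_qz_q$ is realized by a move with continuations in $K_{s'}(\pi(s,a))$. For $a\notin A_s$, this set is $K_{s'}(0)$. For $a\in A_s$, it is $\pi(s,a)K_{s'}(1)\subseteq\pi(s,a)C_{s'}(m)$. Hence $m$ is self-financing. If $z_q\in K_s$, then $\mu_q=0$ or $m_q>0$, so $q$ is firm. ∎

### A.4 Proof of Lemma 6

Call $\min(\delta_a\ell_{s'},\delta_au_{s'})$ the *ceiling* of an edge with $a\in A_s$, and $\delta_aV^\star(s')$ the ceiling of an edge with $a\notin A_s$. The promises of an available move do not exceed their ceilings.

**Profitable quotes lie in $K_s^+$.** We use induction on the order in which quotes enter $Z$. Take the move by which $q$ enters, with $z_q=(t,r)$. Choose a trade for each continuation, with credit $0$ when $a\notin A_s$.

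In cases (b) and (c), we choose the trade on the distinguished edge so that it guarantees the ceiling and sometimes exceeds it. In case (b), use the policy of Lemma 1 with weight $\delta_a$. In case (c), use the trade given by induction, scaled by $|\delta_a|$ if $\delta_a\ne0$.

Raise the credits to $\mu\pi(s,a)$ for a common large $\mu$, and assemble the trades. By Eq. (3), the result guarantees $r$. It exceeds $r$ when the environment starts with $P^\circ_s$ and, in cases (b) and (c), continues suitably on the distinguished edge.

**Other quotes do not.** Let $\mathcal T$ be the set of trades at states $s\in S^\pi$ whose mass $t$ satisfies $(s,\operatorname{sign}t)\notin Z$ and whose guarantee is $\min(t\ell_s,tu_s)$. By Lemma 4, a trade witnessing $z_q\in K_s^+$ for $q\notin Z$ would be a member of $\mathcal T$ with a nonconstant payoff. We show that all payoffs in $\mathcal T$ are constant.

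Let $\kappa\in[0,2B]$ be the least number such that $\max g-\min g\le\kappa(\lambda+\mu)$ for all trades in $\mathcal T$. Take such a trade, with guarantee $r$. Its first move is available. After division by $|t|$ when $t\neq0$, it realizes $z_{s,\operatorname{sign}t}$. So none of (a), (b), (c) holds, and we obtain the following.

- Since (a) fails, $\Gamma(P^\circ_s)=r$. Hence $\Gamma$ is constantly $r$.
- Every promise equals its ceiling. Otherwise we could raise it slightly, keep the move available, and obtain (a).
- Since (c) fails, the subtrades for $a\in A_s$ belong to $\mathcal T$.
- Since (b) fails, a subtrade for $a\notin A_s$ has either $\lambda_a=\mu_a=0$, or $\mu_a=0$ and a policy that guarantees $V^\star(s')$ at a state $s'\notin H$. Its payoff is constant by Lemma 1.

Eq. (3) now gives

$$0\le g(\tau)-r\le\gamma\sum_a\kappa(\lambda_a+\mu_a)=\gamma\kappa(\lambda+\mu).$$

Therefore $\kappa\le\gamma\kappa$, and $\kappa=0$. ∎

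### A.5 Proofs of Theorem 2 and Corollaries 1 and 2

**Prices under $(s,a)$-rectangularity.** In this case, $p$ in Eq. (2) can be chosen separately for each action. By convexity, the union over $p$ of the intervals $[Q^\ell_p(s,a),Q^u_p(s,a)]$ is $[\min_pQ^\ell_p(s,a),\max_pQ^u_p(s,a)]$. By induction, the lower endpoint of $I^n_s$ remains $V^\star(s)$. The upper endpoints decrease towards the unique solution of

$$U(s)=\min_{a\in A_s}\max_{p\in\mathcal P_s}Q^U_p(s,a),\qquad s\in S^\pi.\tag{6}$$

So prices exist exactly when $U\ge V^\star$ on $S^\pi$, and then $\ell=V^\star$ and $u=U$. Note that $-U$ is the robust value of the RMDP on $S^\pi$ with actions $A_s$ and rewards $-R$.

**Proof of Corollary 1.** Here $U(s)=\max_\tau V^\pi_\tau(s)$. Suppose $U(s)\le V^\star(s)$ at some $s\in S^\pi$. Then the stationary policy from the proof of Lemma 1 dominates $\pi$ from $s$. It does so strictly unless the second alternative holds. Lemma 2 gives necessity.

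If the condition holds, then prices exist. Suppose that $(s,0)$ is the first quote of sign $0$ to enter $Z$. The second alternative at $s$ contradicts Lemmas 1 and 6, so $U(s)>V^\star(s)$.

An available move of mass $0$ has $\delta_{\pi(s)}=-c$ with $c\ge0$. Choosing $p$ separately for each action gives $\min_p\Gamma(p)\le c(V^\star(s)-U(s))$. So a move realizing $(0,0)$ has $\delta=0$ and $\Gamma\le0$. Only rule (c), applied to an earlier quote of sign $0$, remains. This is a contradiction. ∎

Membership in $C_s(m)$ or $K_s$ is not a closed condition. We handle it with the following lemma.

**Lemma 7.** *Let $C$ be a cone given by rational linear inequalities. Let $f_i,f_i',e_j$ be finitely many rational linear forms, with all $f_i$ and $e_j$ nonnegative on $C$. Polynomially many linear programs decide whether some $x\in C$ satisfies all implications $f_i(x)=0\Rightarrow f_i'(x)\ge0$ and has $e_j(x)>0$ for all $j$.*

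*Proof.* While some unprocessed $f_i$ vanishes on all of $C$, replace $C$ by $C\cap\{f'_i\ge0\}$ and mark $i$ as processed. No solution is lost. If some $e_j$ vanishes on the final cone, there is no solution. Otherwise, each $e_j$ and each unprocessed $f_i$ is positive at some point of the cone. The sum of these points is a solution. ∎

We use two results of Suilen and Pérez (2026), for rational polytopes given by inequalities and $\gamma$ in binary.

- For $(s,a)$-rectangular RMDPs, $V^\star$ can be computed exactly in polynomial time, and deciding $V^\star(s)\ge\theta$ is P-complete (their Theorem 16).
- For $s$-rectangular RMDPs, deciding $V^\star(s)\ge\theta$ is PosSLP-complete (their Theorem 24).

**Proof of Theorem 2.** *Upper bound in (1).* Compute $V^\star$ and $U$, which gives the prices. Linear programming gives $P^\circ$ and the edges. By duality, a constraint of the form "$\Gamma(p)\ge r$ for all $p\in\mathcal P_s$" is a homogeneous linear system of polynomial size in $\delta$, $w$, $r$, and auxiliary variables. The sets $X_s$ have a similar linear description, so $H$ is computable by linear programs.

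For $a\in A_s$ and $w=w(a,s')$, the condition $(\delta_a,w)\in\pi(s,a)C_{s'}(m)$ consists of the inequalities $w\le\delta_a\ell_{s'}$ and $w\le\delta_au_{s'}$, together with

$$w=\delta_au_{s'}\ \Rightarrow\ -\delta_a\le\pi(s,a)\,m_{s',-},\qquad w=\delta_a\ell_{s'}\ \Rightarrow\ \delta_a\le\pi(s,a)\,m_{s',+}.$$

The second implication is omitted if $\ell_{s'}=V^\star(s')$. Lemma 7, with $m$ and all witnessing moves as variables, decides whether $m_q>0$ is possible.

The condition $(\delta_a,w)\in K_{s'}$ has the same form. We omit the implications of firm quotes and put $m=0$ in the others. To apply Definition 8, we ask for an available move that realizes $cz_q$ for a variable $c>0$. Each instance of (a), (b), or (c) adds one strict homogeneous inequality or the equation $\delta_a=0$, so Lemma 7 applies again. The set $Z$ grows at most $3|S|$ times.

*Upper bound in (2).* Sentences over the reals with a fixed number of quantifier blocks and degrees in unary are decidable in PSPACE (Renegar 1992). We define $V^\star$, $\ell$, and $u$ by such formulas.

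The vector $V^\star$ is the unique $V$ for which each state $s$ has some $x\in\Delta_A$ with $\sum_ax_aQ^V_p(s,a)\ge V(s)$ for all $p$, and some $p$ with $Q^V_p(s,a)\le V(s)$ for all $a$. The condition $I\subseteq\mathcal JI$ is existential, since it suffices to check Eq. (2) at the two endpoints. One more universal block states that $I$ is the greatest such family of nonempty subintervals of $I^0$.

In the definitions of $H$ and $Z$, positivity at $P^\circ_s$ may be replaced by positivity at some $p\in\mathcal P_s$. Algorithm 1 then makes polynomially many tests: for edges, hopeful states, existence of prices, firmness, and the rules of Definition 8. Each test is a sentence of polynomial length with a fixed number of blocks, in which $V^\star,\ell,u$ are quantified and fixed by their definitions.

*Lower bounds.* Given an RMDP, a state $s$, and a threshold $\theta$, add an initial state with two actions. "Stop" leads to an absorbing state of value $\theta/2$. "Enter" leads with equal probabilities to $s$ and to a new state whose value the environment chooses in $[0,\gamma]$, like "out" in Example 1. Let $\pi$ stop.

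If $V^\star(s)\ge\theta$, then entering and playing in the sets $X_{s'}$ strictly dominates $\pi$. Otherwise, consider the environment that plays $P^\star$ and gives the new state the value $0$. Against it, every policy that enters with positive probability is worse than $\pi$. So $\pi$ is best-effort exactly when $V^\star(s)<\theta$. Both lower bounds follow, since P is closed under complement and PosSLP reduces to its complement. ∎

**Proof of Corollary 2.** Let the game have kernel $T(s'\mid s,a,b)$, where $b$ is the opponent's action, and let $R_1(s,a,b)$ be our player's reward. The RMDP has the initial states of the game, with reward $0$, and the states $(s,a,b,s')$, with reward $R_1(s,a,b)/\gamma$.

At a state whose last component is $s$, the uncertainty set consists of the maps

$$p_y\big(a,(s,a,b,s')\big)=y_b\,T(s'\mid s,a,b),$$

where $y$ ranges over the opponent's mixed actions. The map $y\mapsto p_y$ is linear and injective, so this set is a simplex with a short description by inequalities. Histories, strategies, and returns of the two models correspond. For a turn-based game, the RMDP is $(s,a)$-rectangular. Now apply Theorem 2. ∎

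### A.6 Proof of Theorem 3

Since $Y_s\subseteq X_s$, the policy $\pi$ guarantees $V^\star$ from every state, and $V^\pi_{P^\star}=V^\star$. Put $\varphi=V^\pi_{P^\circ}-V^\star\ge0$.

At each state, either every element of $Y_s$ has positive slack at $P_s^\circ$, or $Y_s=X_s$. So the policy in the proof of Lemma 1 can be chosen within the sets $Y_s$. By optimality of $\pi$, we have $\varphi>0$ on $H$.

Let a trade $(1,\sigma,1)$, at any state, have payoff $g\ge0$. By Lemma 2, it suffices to show that $g=0$. For a history $h$ from that state, let $s_h$ be its last state. Let $\lambda_h$ and $\mu_h$ be the products of the action probabilities of $\sigma$ and $\pi$ along $h$. Let $t_h=\lambda_h-\mu_h$, and let $g_h$ be the payoff of the subtrade after $h$.

Evaluating at $P^\star$ gives $\min g_h\le t_hV^\star(s_h)$. Call $h$ *tight* if equality holds. The history of length $0$ is tight.

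Suppose that $h$ is tight and $t_h\le0$. Write $s=s_h$, and let $\Gamma$ be the gain of the first move after $h$. For every $p\in\mathcal P_s$,

$$0\le\Gamma(p)-t_hV^\star(s)\le\lambda_hL_s(\sigma(h),p)-\mu_hL_s(\pi(s),p).\tag{7}$$

If $\lambda_h>0$, this shows that $\sigma(h)\in X_s$. Hence, in all cases,

$$\lambda_hL_s(\sigma(h),P^\circ_s)\le\lambda_hL_s(\pi(s),P^\circ_s)\le\mu_hL_s(\pi(s),P^\circ_s).$$

So at $P_s^\circ$, equality holds both here and in Eq. (7). This has three consequences:

- every one-step extension of $h$ is tight;
- $\sigma(h)\in Y_s$ if $\lambda_h>0$;
- the right side of Eq. (7) vanishes for all $p$.

Let $F$ be the set of histories at which $t_h$ is positive for the first time. By induction, the three facts hold at every history with no prefix in $F$, and all histories in $F$ are tight.

Let $\tau[h]$ be the product of the transition probabilities along $h$, and let $\tau_h$ be the remainder of $\tau$ after $h$. Subtract Eq. (1) for $\pi$ from Eq. (1) for $\sigma$. The terms of histories with no prefix in $F$ vanish. Grouping the others by their prefix in $F$ gives

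$$g(\tau)=\sum_{h\in F}\gamma^{|h|}\,\tau[h]\,\big(g_h(\tau_h)-t_hV^\star(s_h)\big).\tag{8}$$

Let $\sigma'$ follow $\sigma$ until $F$ is reached, and $\pi$ afterwards. It plays within the sets $Y_s$ almost surely, so its advantage over $\pi$ against $P^\circ$ is at most $0$. By the calculation behind Eq. (8), this advantage equals

$$\sum_{h\in F}\gamma^{|h|}P^\circ[h]\,t_h\,\varphi(s_h).$$

All terms are nonnegative, so $s_h\notin H$ for all $h\in F$.

For $h\in F$, we have $\lambda_h>0$. Tightness and $V^\pi_\tau\ge V^\star$ imply that the remainder of $\sigma$ guarantees $V^\star(s_h)$. By Lemma 1, both this remainder and $\pi$ earn exactly $V^\star(s_h)$ in every environment. Every term of Eq. (8) is therefore zero. ∎

### A.7 Proof of Theorem 4

**Part (1).** Let $f(\omega)$ be the probability that a given rational probabilistic automaton accepts the word $\omega\in\Sigma^*$. It is undecidable whether $\sup_\omega f(\omega)=1$ (Gimbert and Oualhadj 2010).

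Keep $s_0$, "out", $\oplus$, and $\ominus$ from Example 1. After "go", the process visits independent uniformly random states of $\Sigma\cup\{\#\}$ until it reaches $\#$. There, action "safe" leads to $\oplus$ and $\ominus$ with equal probabilities. Action "bet" leads to $\oplus$ with a probability in $[0,1]$, and otherwise to $\ominus$. The controller $\pi$ goes, simulates the automaton on the letters it sees, and bets exactly when the automaton accepts.

Let $\sigma$ go with probability $\alpha$. Let $b(\omega)\in[0,\alpha]$ be $\alpha$ times its probability of betting after $\omega$. Then

$$\rho^\sigma_\tau-\rho^\pi_\tau=(1-\alpha)\gamma y_0+\sum_\omega c_\omega\big(b(\omega)-f(\omega)\big)y_\omega,$$

with constants $c_\omega>0$. The environment chooses $y_0\in[0,1]$ and all $y_\omega\in[-1,1]$ independently. So $\sigma$ dominates $\pi$ exactly when $b=f$, and does so strictly exactly when also $\alpha<1$. Such a $\sigma$ exists if and only if $\sup f<1$.

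The remaining two models are acyclic with terminal payoffs. We pad all paths to the same length, so that discounting multiplies all returns by one constant, which we omit.

**Part (2).** We reduce from maximum cut. Take a graph with edge set $E\neq\emptyset$ and maximum cut size $M$, and an integer $k\ge1$. The state of a vertex $i$ pays $1$ with probability $y_i\in[0,1]$, and $0$ otherwise. The state of an edge $e=\{i,j\}$ moves to $i$ with probability $x_e\in[0,1]$, and otherwise to $j$. The only decision state has two actions.

- Action $a$, with equal probabilities, moves to a uniformly random edge state or pays $(k-\tfrac12)/(2|E|)$.
- Action $b$, with equal probabilities, moves to a uniformly random endpoint of a uniformly random edge or pays $0$.

In a static environment, the advantage of $a$ over $b$ is

$$\frac1{4|E|}\Big(k-\tfrac12+\sum_{e=\{i,j\}}(2x_e-1)(y_i-y_j)\Big).$$

The convex function $\sum_e|y_i-y_j|$ has maximum $M$ on the unit cube. So the least advantage is $(k-\tfrac12-M)/(4|E|)$. If $M<k$, then $a$ strictly dominates $b$. If $M\ge k$, then in some environment every policy that uses $a$ is worse than $b$. Thus $b$ is best-effort exactly when $M\ge k$.

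Finally, add an initial state that enters the decision state with a probability in $[0,1]$ and otherwise pays $0$. This preserves the dominance order and gives every policy the worst-case return $0$.

**Part (3).** Computing the total variation distance $d$ between two rational product distributions on $\{0,1\}^n$ is #P-hard (Bhattacharyya et al. 2023). Build a chain of $n$ states, each with two actions that both lead to the next state. Let $\sigma$ and $\pi$ draw their actions from the two distributions. The end of the chain pays $1$ with a probability in $[0,1]$, and $0$ otherwise.

An adaptive environment chooses this probability separately for each action sequence. So the least advantage of $\sigma$ on the chain is $-d$. With probability $1/2$, start instead in a separate state where $\sigma$ collects $\theta$ and $\pi$ collects $0$. Then $\sigma$ dominates $\pi$ exactly when $\theta\ge d$. Since $d$ is a rational with a known denominator of polynomial bit length, binary search on $\theta$ determines it. ∎
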